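# When Do Guessing and Tasks Partitioning Remain Birds of a Feather under Side Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a memoryless source, guessing and tasks partitioning have the same exponent, a Rényi entropy. We ask whether this survives when the performer has side information that the encoder lacks. Alphabets are finite and the moment order $\rho>0$ is arbitrary. For sources in which any two tasks are compatible with a common side-information symbol, we find a single-letter factorization condition that is necessary and sufficient for tasks partitioning with variable-length keys to match guessing. For fixed-length keys it is necessary, and it is sufficient under a linear independence assumption. For arbitrary sources we prove a weaker necessary condition. It shows that the equivalence fails for almost every source whose support graph has a cycle, provided no task determines the side information. Finally, for every discrete memoryless channel whose zero-error capacity vanishes, we show that the listsize capacity equals the cutoff rate if and only if the channel law factorizes on the support of an optimal input. For these channels, this proves the listsize analogue of a conjecture of Csiszár and Narayan.

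## I. Introduction

Rényi entropy of order $\alpha=1/(1+\rho)$ governs the $\rho$th moment in Campbell's source coding [2], Arıkan's guessing [3], memoryless guessing [4], and Bunte and Lapidoth's tasks partitioning [5]. Kumar et al. [1] derived these results from one minimization problem and showed how to convert solutions of one problem into solutions of another. They also introduced *ordered* tasks partitioning, in which the tasks sharing a key are performed in order until the intended one is reached. Ordering does not improve the exponent.

Now suppose that the task $X$ comes with side information $Y$, and that $(X,Y)\sim P$. If the encoder and the performer both see $Y$, the equivalence persists [5], [6]. The exponent is then Arimoto's conditional entropy
$$H_\alpha(X|Y)=\frac1\rho\log\sum_y\Big(\sum_xP(x,y)^\alpha\Big)^{1+\rho}.$$
If only the performer sees $Y$, the ordered problem is a guessing problem whose optimal key rate is still $H_\alpha(X|Y)$ [7]. In the unordered problem, the performer must carry out every task that has the received key and is compatible with $Y$. Bracher, Lapidoth and Pfister [8] solved a distributed problem in which incompatible tasks stay on the list. They observed that removing such tasks can change the answer drastically [8, Sec. V]. We study when the unordered problem, with these tasks removed, attains $H_\alpha(X|Y)$.

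The channel version of this question has a longer history. Extending Pinsker and Sheverdyaev [10], Csiszár and Narayan [9] showed that the zero-undetected-error capacity equals the Shannon capacity if the positive transition probabilities have the form $a(x)b(y)$. They conjectured that such a factorization on a capacity-achieving set of inputs is necessary. The counterparts of these two capacities at order $\rho>0$ are the listsize capacity and the cutoff rate, and factorization again gives equality [11], [12].

The listsize capacity has multi-letter formulas [11]–[13]. The converses known to us that separate it from the cutoff rate use special structure: outputs that can be merged [12], or low noise [13]–[15]. Nor is it clear that a single-letter criterion should exist. For general decoding metrics, Lapidoth [16] showed that the Shannon capacity can be attained even when single-letter random coding fails to attain it.

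### A. Our Contribution

Call a source *confusable* if any two tasks are compatible with a common value of $Y$. For every $\rho>0$ we obtain the following.

- A converse for a general minimization problem, which applies to codes of arbitrary structure (Theorem 1).
- For confusable sources and variable-length keys, an exact criterion for attaining $H_\alpha(X|Y)$. It covers tasks partitioning, and mismatched memoryless guessing with the correct support (Theorem 2).
- For fixed-length keys, an exact criterion under confusability and linear independence. We also prove strict loss for almost every source whose support graph has a cycle and no task of degree one (Corollaries 1 and 2).
- For channels whose zero-error capacity vanishes, an exact criterion for equality of the listsize capacity and the cutoff rate (Theorem 3).

Section II proves the general converse. Section III applies it to tasks and guessing, and Section IV to channels. Section V records what is left unresolved.

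## II. A General Minimization Problem

All alphabets are finite, logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. Fix $\rho>0$, a channel $W$ from $\mathcal X$ to $\mathcal Y$, a strictly positive distribution $Q$ on $\mathcal Y$, and a *metric* $g(x,y)\ge0$ that is positive exactly when $W(y|x)$ is. For such pairs, put
$$h(x,y)=\log\frac{W(y|x)}{Q(y)g(x,y)}.$$
We extend $W$, $Q$ and $g$ to sequences multiplicatively, and $h$ additively. An input distribution $\mu$ gives the joint law $\mu\circ W$ and the output law $\mu W$. Two inputs are *confusable* if they have a common output, and $W$ is confusable if all pairs of inputs are.

For a distribution $\mu$ on $\mathcal X^n$, let $\bar\mu$ be the average of its $n$ marginals. For $\mathbf x\in\operatorname{supp}\mu$, put
$$\nu(\mathbf x|\mathbf y)=\frac{g(\mathbf x,\mathbf y)}{N(\mathbf y)},\qquad N(\mathbf y)=\sum_{\mathbf x'\in\operatorname{supp}\mu}g(\mathbf x',\mathbf y).$$
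The quantity to be minimized is
$$\Lambda(\mu)=\frac1\rho\log\mathbb E_{\mu\circ W}\big[e^{\rho F}\big],$$
where
$$F(\mathbf x,\mathbf y)=\log\frac{\mu(\mathbf x)W(\mathbf y|\mathbf x)}{Q(\mathbf y)\nu(\mathbf x|\mathbf y)}=\log\mu(\mathbf x)+h(\mathbf x,\mathbf y)+\log N(\mathbf y).\tag{1}$$
It is a Rényi divergence of order $1+\rho$, and hence nonnegative.

A set $\mathcal A\subseteq\mathcal X$ *factorizes* if $W(y|x)=a(x)b(y)g(x,y)$ on $\mathcal A\times\mathcal Y$ for some positive $a$ and $b$. A distribution $\pi$ on $\mathcal X$ is a *tile* if its support factorizes and $\pi W=Q(\cdot\,|\,\mathcal S)$ for some $\mathcal S\subseteq\mathcal Y$. The tile is *full* if $\pi W=Q$. The tiles form a finite union of polytopes, and so do the full tiles. Their convex hulls are therefore compact, though possibly empty.

**Theorem 1.** *Let $\mu_n$ be distributions on $\mathcal X^n$, along any sequence $n\to\infty$, such that $\Lambda(\mu_n)=o(n)$ and $\bar\mu_n\to\bar\mu_\infty$.*

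*(a) If $W$ is confusable, then $\bar\mu_\infty$ is a mixture of full tiles.*

*(b) For every $W$, $\bar\mu_\infty$ is a mixture of tiles.*

### A. Preliminaries

The constants $c,C>0$ depend only on $(W,Q,g,\rho)$ and may change from line to line. We write $\Lambda$ for $\Lambda(\mu)$, and $(\mathbf X,\mathbf Y)$ has law $\mu\circ W$.

For a law $\Gamma\ll\mu\circ W$, let $D_\Gamma=D(\Gamma\|\mu\circ W)$. We have
$$\mathbb E_\Gamma F+D_\Gamma=D(\Gamma_{\mathbf Y}\|Q)+\mathbb E_\Gamma D(\Gamma_{\mathbf X|\mathbf Y}\|\nu)\ge0.$$
Together with the Donsker–Varadhan inequality, this gives
$$-D_\Gamma\le\mathbb E_\Gamma F\le\Lambda+D_\Gamma/\rho,\tag{2}$$
$$D(\Gamma_{\mathbf Y}\|Q)+\mathbb E_\Gamma D(\Gamma_{\mathbf X|\mathbf Y}\|\nu)\le\Lambda+(1+1/\rho)D_\Gamma.\tag{3}$$

Suppose that $\mathcal A$ does not factorize. Then $h$ is not a sum of a function of $x$ and a function of $y$ on $\{(x,y):x\in\mathcal A,\ W(y|x)>0\}$. By linear algebra, there is a matrix $\phi_{\mathcal A}$ supported on this set, with zero row and column sums, such that
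$$|\phi_{\mathcal A}|\le W,\qquad\sum_{x,y}\phi_{\mathcal A}(x,y)h(x,y)\le-c.\tag{4}$$
For a distribution $\sigma$ on $\mathcal X$, let $\tau(\sigma)$ be the maximum of $\min_{x\in\mathcal A}\sigma(x)$ over all nonfactorizing $\mathcal A$, or zero if there are none. The function $\tau$ is continuous. It vanishes exactly when $\operatorname{supp}\sigma$ factorizes.

In both parts of the proof we first reorder the coordinates uniformly at random. Conditional laws are computed given the ordering, and expectations and information measures are averaged over it. This leaves $\Lambda$ unchanged, gives each $X_i$ the average law $\bar\mu$, and makes information measures invariant under relabelling of the coordinates. Terms $o(n)$ refer to $n\to\infty$ with all other parameters fixed.

### B. The Confusable Case

By (1) and (2), two laws close to $\mu\circ W$ that have the same marginals give nearly the same mean to $h$. If factorization fails, a perturbation of $W$ of size $\lambda$ changes this mean at first order in $\lambda$. The difficulty is that it may also change the output process at first order. We shall find a scale at which the second effect is negligible.

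The first lemma starts from Marton's sequential coupling [18]. Causality makes its error term linear in $d$, which the proof needs.

**Lemma 1.** *Let $W$ be confusable. Let $\mathbf X'\sim\mu$, and draw $Z_i$ successively from channels $V_i(\cdot|X_i',Z^{i-1})$. Suppose that $|V_i-W|\le\lambda W$ entrywise, and that $V_i=W$ for $i\le n-m$. Put*
$$d=\sum_{i>n-m}\mathbb E\big[\|P_{Y_i|Y^{i-1}}-Q\|+\|P_{Z_i|Z^{i-1}}-Q\|\big].$$
*Then $\mathbb Eh(\mathbf X,\mathbf Y)-\mathbb Eh(\mathbf X',\mathbf Z)\le\Lambda+C(d+\lambda^2m)$.*

*Proof:* Given $(Y^{i-1},Z^{i-1})$, draw $(Y_i,Z_i)$ from a maximal coupling of $P_{Y_i|Y^{i-1}}$ and $P_{Z_i|Z^{i-1}}$. The first $n-m$ symbols agree, and $\sum_i\Pr[Y_i\ne Z_i]\le d$. Then draw $\mathbf X$ from $P_{\mathbf X|\mathbf Y}$ and, independently, $\mathbf X'$ from $P_{\mathbf X'|\mathbf Z}$. The law of $(\mathbf X',\mathbf Y,\mathbf Z)$ has the form
$$\mu(\mathbf x')\prod_iV_i(z_i|x_i',z^{i-1})\,k_i(y_i|y^{i-1},z^i)$$
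for some kernels $k_i$. Thus $Z_i$ has law $V_i$ given $(\mathbf X',Y^{i-1},Z^{i-1})$. Symmetrically, $Y_i$ has law $W(\cdot|X_i)$ given $(\mathbf X,Y^{i-1},Z^{i-1})$.

Put $\hat Y_i=Y_i$ if $Y_i=Z_i$. Otherwise let $\hat Y_i$ be a fixed common output of $X_i$ and $X_i'$. We claim that
$$D(P_{\mathbf X'\hat{\mathbf Y}}\|\mu\circ W)\le C(d+\lambda^2m),\qquad D(P_{\mathbf X\hat{\mathbf Y}}\|\mu\circ W)\le Cd.\tag{5}$$

Let $\mathcal F_i=(\mathbf X',Y^{i-1},Z^{i-1},\hat Y^{i-1})$. By the chain rule,
$$\begin{aligned}\sum_i\mathbb ED(P_{Z_i|\mathcal F_i}\|V_i)&\le\sum_iI(Y_i,Z_i;\hat Y^{i-1}|\mathbf X',Y^{i-1},Z^{i-1})\\&\le H(\mathbf Y,\mathbf Z,\hat{\mathbf Y}|\mathbf X')-\sum_iH(Y_i,Z_i|\mathcal F_i)\\&=\sum_iH(\hat Y_i|\mathcal F_i,Y_i,Z_i)\le d\log|\mathcal Y|.\end{aligned}$$
The symbol $\hat Y_i$ is always a possible output of $X_i'$. Bounding divergence by $\chi^2$, and then using the triangle and Pinsker inequalities, we get
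$$\begin{aligned}D\big(P_{\hat Y_i|\mathcal F_i}\|W(\cdot|X_i')\big)&\le C\,\|P_{\hat Y_i|\mathcal F_i}-W(\cdot|X_i')\|^2\\&\le C\big(\Pr[Y_i\ne Z_i|\mathcal F_i]+D(P_{Z_i|\mathcal F_i}\|V_i)+\lambda^2\mathbf 1\{i>n-m\}\big).\end{aligned}$$
By the chain rule and convexity, the first divergence in (5) is at most the sum of the expected left sides. This proves the first bound. The second is proved in the same way, with $(\mathbf X,\mathbf Y,W)$ in place of $(\mathbf X',\mathbf Z,V_i)$.

The pairs $(\mathbf X,\hat{\mathbf Y})$ and $(\mathbf X',\hat{\mathbf Y})$ have the same marginals. Hence (1), (2) and (5) give
$$\mathbb Eh(\mathbf X,\hat{\mathbf Y})-\mathbb Eh(\mathbf X',\hat{\mathbf Y})=\mathbb EF(\mathbf X,\hat{\mathbf Y})-\mathbb EF(\mathbf X',\hat{\mathbf Y})\le\Lambda+C(d+\lambda^2m).$$
Replacing $\hat{\mathbf Y}$ by $\mathbf Y$ and by $\mathbf Z$, respectively, changes the left side by at most $Cd$. ∎

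The next lemma is a less-noisy comparison [19], proved by van Dijk's concavity criterion [20]. After a few erasures, a perturbation of size $\lambda$ is worth no more than revealing the input with probability of order $\lambda^2$.

**Lemma 2.** *Let $0<\theta<1$, $0<\lambda\le\theta/4$ and $p=2\lambda^2/\theta$. Let $V$ be a channel with $|V-W|\le\lambda W$. If $Y$ and $Z$ are the outputs of $W$ and $V$ on input $X$, and $U-X-(Y,Z)$ is a Markov chain, then*
$$(1-\theta)I(U;Z)\le(1-p)I(U;Y)+pI(U;X).$$

*Proof:* It suffices to show that $(1-p)H(\sigma W)+pH(\sigma)-(1-\theta)H(\sigma V)$ is concave in $\sigma$. At an interior point and in a direction $v$, put
$$a^2=\sum_y\frac{(vW)(y)^2}{(\sigma W)(y)},\qquad b^2=\sum_x\frac{v(x)^2}{\sigma(x)}.$$
We have $\sigma V\ge(1-\lambda)\sigma W$ and $|vV-vW|\le\lambda|v|W$. Also $\sum_y(|v|W)^2/\sigma W\le b^2$ by Cauchy–Schwarz. Therefore
$$\begin{aligned}(1-\theta)\sum_y\frac{(vV)^2}{\sigma V}&\le\frac{1-\theta}{1-\lambda}(a+\lambda b)^2\\&\le\frac{1-\theta}{1-\lambda}\Big(\frac{a^2}{1-\theta/2}+pb^2\Big)\le(1-p)a^2+pb^2.\end{aligned}$$
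The last step uses $(1-\lambda)(1-\theta/2)(1-p)\ge1-\theta$. Thus the second derivative is nonpositive. ∎

*Proof of Theorem 1(a):*

*Step 1: Choice of a scale.* Fix $\theta\in(0,1/4)$ and put
$$K=\lceil\theta^{-2}\rceil,\qquad m_j=\lfloor\theta^jn\rfloor,\qquad s=\lceil\theta^{K+1}n\rceil.$$
For $i>s$, let $J_i=I(Y_i;X^s|Y^{i-1})$. These numbers sum to at most $s\log|\mathcal X|$. So, for some $j\in\{1,\dots,K\}$, their sum over the window $\mathcal I=(n-m_j,n-m_{j+1}]$ is at most $(s/K)\log|\mathcal X|$. Set
$$m=m_j,\qquad\lambda=\tfrac14\theta^{1+(K-j)/2},\qquad p=2\lambda^2/\theta.$$
Then $\lambda\le\theta/4$, $pm\le s/8$ and $\lambda^2m=\theta^{K+2}n/16+O(1)$. In particular,
$$\sum_{i\in\mathcal I}J_i\le C\theta\lambda^2m+O(1).\tag{6}$$

*Step 2: An adaptive perturbation.* For a distribution $\sigma$ with $\tau(\sigma)>0$, choose $\mathcal A$ attaining $\tau(\sigma)$ and define
$$V_\sigma(y|x)=W(y|x)+\lambda\tau(\sigma)\phi_{\mathcal A}(x,y)/\sigma(x),\qquad x\in\mathcal A.$$
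In all other cases put $V_\sigma(y|x)=W(y|x)$. By (4), $V_\sigma$ is a channel with $|V_\sigma-W|\le\lambda W$ and $\sigma V_\sigma=\sigma W$. Under input $\sigma$, it lowers the mean of $h$ by at least $c\lambda\tau(\sigma)$.

Generate $\mathbf Z$ from $\mathbf X$ in three stages, with fresh noise in the last two.

1. Put $Z^{n-m}=Y^{n-m}$.
2. Visit the coordinates $i\in\mathcal I$ in order. Let $\mathcal H_i$ be the history of outputs and coin tosses, and let $\sigma_i=P_{X_i|\mathcal H_i}$. With probability $\theta$, independently, postpone coordinate $i$. Otherwise send $X_i$ through $V_{\sigma_i}$.
3. Send all remaining coordinates through $W$.

It follows that
$$\mathbb Eh(\mathbf X,\mathbf Y)-\mathbb Eh(\mathbf X,\mathbf Z)\ge c\lambda\sum_{i\in\mathcal I}\mathbb E\tau(\sigma_i).\tag{7}$$
Given the ordering and all coin tosses, this process has the form required in Lemma 1, with the coordinates taken in the order in which they are sent. It remains to bound the average of $d$.

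*Step 3: The output in the second stage.* For $k\in\mathcal I$, let $O_k$ reveal $X_k$ with probability $p$ and $Y_k$ otherwise, together with the independent coin that decides which. For $k<i$ in $\mathcal I$,
$$I(Y_i;\mathcal H_{k+1},O_{k+1}^{i-1})\le I(Y_i;\mathcal H_k,O_k^{i-1}).$$
Indeed, given $(\mathcal H_k,O_{k+1}^{i-1})$, the channel $V_{\sigma_k}$ is fixed and the noise at coordinate $k$ is fresh. So Lemma 2 applies with $U=Y_i$.

Let $S_i$ be the set of $k<i$ at which $X_k$ is revealed. Iterating the last inequality and using symmetry, we obtain
$$\begin{aligned}I(Y_i;\mathcal H_i)&\le I(Y_i;Y^{i-1})+I(Y_i;X_{S_i}|Y^{i-1},S_i)\\&\le I(Y_i;Y^{i-1})+J_i+\Pr[|S_i|>s]\log|\mathcal Y|.\end{aligned}$$
The probability tends to zero uniformly in $i$, since $|S_i|$ is binomial with mean at most $s/8$. Moreover, by (3),
$$\sum_{i=1}^n\big[D(P_{Y_i}\|Q)+I(Y_i;Y^{i-1})\big]=D(P_{\mathbf Y}\|Q)\le\Lambda=o(n).$$
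Since $\mathbb ED(\sigma_iW\|Q)=D(P_{Y_i}\|Q)+I(Y_i;\mathcal H_i)$, it follows from (6) that
$$\sum_{i\in\mathcal I}\mathbb ED(\sigma_iW\|Q)\le C\theta\lambda^2m+o(n).$$
The Pinsker and Cauchy–Schwarz inequalities now give
$$\sum_{i\in\mathcal I}\mathbb E\|\sigma_iW-Q\|\le C\sqrt\theta\,\lambda m+o(n).\tag{8}$$
This bounds the contribution to $d$ of the second-stage symbols of $\mathbf Z$, because $\sigma_iV_{\sigma_i}=\sigma_iW$.

*Step 4: Conclusion.* Given the coins, $D(P_{\mathbf X\mathbf Z}\|\mu\circ W)\le\lambda^2m$. Hence (3) gives $D(P_{\mathbf Z}\|Q)\le C\lambda^2m+o(n)$. The third stage has at most $2\theta m+1$ coordinates on average. By the chain rule, Pinsker and Cauchy–Schwarz, it contributes at most $C\sqrt\theta\,\lambda m+o(n)$ to $d$. The terms of $d$ that involve $\mathbf Y$ contribute at most $\sqrt{2m\Lambda}=o(n)$.

Lemma 1 and (7) therefore give
$$c\lambda\sum_{i\in\mathcal I}\mathbb E\tau(\sigma_i)\le C(\sqrt\theta\,\lambda m+\lambda^2m)+o(n).$$
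Let $\sigma=\sigma_i$ for a uniformly random $i\in\mathcal I$. For large $n$ we have $|\mathcal I|\ge m/2$, and $\lambda m/n$ is bounded away from zero. Together with (8), this yields
$$\mathbb E\big[\tau(\sigma)+\|\sigma W-Q\|\big]\le C\sqrt\theta+o(1),\qquad\mathbb E\sigma=\bar\mu_n.$$
Take weak subsequential limits of the law of $\sigma$, first as $n\to\infty$ and then as $\theta\to0$. The limit is supported on full tiles and has mean $\bar\mu_\infty$. ∎

### C. The General Case

Common outputs may now be unavailable, so Lemma 1 cannot be used. Instead we reveal a few inputs to make a block nearly independent. This is a variant of the pinning, or correlation rounding, method [21], [22].

*Proof of Theorem 1(b):*

*Step 1: Choice of a block.* Fix an integer $K\ge4$, and put $\gamma=1/K$ and $m_j=\lfloor\gamma^jn\rfloor$. Define
$$u(s)=H(X_{s+1}|X^s,\mathbf Y),\qquad v(s,t)=H(X_{s+1}|X^s,Y_{s+t+1}^n).$$
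By symmetry and data processing, both are nonincreasing in $s$, and $v$ is nondecreasing in $t$. Telescoping gives a $k\in\{2+l(K+2):0\le l<K\}$ with
$$u(m_{k+K+1})-u(m_{k-1})\le\gamma\log|\mathcal X|.$$
Put $s_j=m_k+\dots+m_{j-1}$. Telescoping again gives a $j\in\{k+1,\dots,k+K\}$ with
$$v(s_j,m_j)-v(s_{j+1},m_{j+1})\le\gamma\log|\mathcal X|.$$
Write $s=s_j$, $m=m_j$ and $r=m_{j+1}$. For large $n$, we have $r\le2\gamma m$ and $m_{k+K+1}\le r\le s<s+m\le m_{k-1}$.

Let $\mathcal T=(s,s+m]$, $\mathcal G=(X^s,Y_{\mathcal T^c})$ and $\pi_i=P_{X_i|\mathcal G}$ for $i\in\mathcal T$. Since $v(s+l,m-l)\ge v(s+m,r)$ whenever $m-l\ge r$,
$$\mathbb ED\Big(P_{X_{\mathcal T}|\mathcal G}\Big\|\prod_{i\in\mathcal T}\pi_i\Big)=\sum_{l=0}^{m-1}\big[v(s,m)-v(s+l,m-l)\big]\le C\gamma m.\tag{9}$$
Also,
$$I(X_{\mathcal T};X^s|\mathbf Y)\le H(X^r)+m\big[u(r)-u(s+m)\big]\le C\gamma m.\tag{10}$$

Put $\sigma_i=P_{X_i|X^{i-1},Y_{i+1}^n}$. This is also the law of $X_i$ given $X^{i-1}$ and all outputs except $Y_i$. Choose $i$ uniformly in $\mathcal T$, and let $(\pi,\sigma)$ be a weak subsequential limit of $(\pi_i,\sigma_i)$, first as $n\to\infty$ and then as $K\to\infty$. Then
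$$\mathbb E[\sigma|\pi]=\pi,\qquad\mathbb E\sigma=\bar\mu_\infty.$$
In particular, $\sigma\ll\pi$ almost surely. We show that $\sigma$ is almost surely a mixture of tiles.

*Step 2: The support of $\sigma$ factorizes.* By (3), $\mathbb ED(P_{\mathbf X|\mathbf Y}\|\nu)\le\Lambda$. Under $\nu(\cdot|\mathbf y)$, the conditional law of the $i$th input given $x^{i-1}$ is proportional to $\omega(x)g(x,y_i)$, where $\omega$ depends only on $(x^{i-1},y_{i+1}^n)$. The $i$th term in the chain rule is therefore $\mathbb ED(\Gamma\|\Gamma')$, where $\Gamma=\sigma_i\circ W$ and $\Gamma'$ is a distribution of the form $\omega(x)g(x,y)b(y)$.

On the support of $\Gamma$, the function $t=\log(\Gamma/\Gamma')$ differs from $h$ by row and column terms. Suppose that $\mathcal A$ attains $\tau(\sigma_i)>0$. Then (4) gives $|t(x,y)|\ge c$ at some point of this support with $x\in\mathcal A$. Every term of the next sum is nonnegative, so
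$$D(\Gamma\|\Gamma')\ge\sum_{\Gamma>0}\Gamma\cdot(t-1+e^{-t})\ge c\,\tau(\sigma_i).$$
Hence $\sum_i\mathbb E\tau(\sigma_i)=o(n)$, and $\tau(\sigma)=0$ almost surely.

*Step 3: $\sigma$ only reweights the components of $\pi$.* Write $\sigma^y$ for the posterior obtained from the prior $\sigma$ and the output $y$. By (9) and the chain rule,
$$\sum_{i\in\mathcal T}\mathbb ED(\sigma_i^{Y_i}\|\pi_i^{Y_i})=\mathbb ED\Big(P_{X_{\mathcal T}|\mathcal G,Y_{\mathcal T}}\Big\|\prod_{i\in\mathcal T}\pi_i^{Y_i}\Big)\le C\gamma m.$$
Given $(\pi_i,\sigma_i)$, the output $Y_i$ has law $\sigma_iW$. The continuous function
$$\sum_{x,y}W(y|x)\,\big|\sigma(x)(\pi W)(y)-\pi(x)(\sigma W)(y)\big|$$
is at most $\sum_y(\sigma W)(y)\|\sigma^y-\pi^y\|$ when $\sigma\ll\pi$. By Pinsker's inequality, it vanishes almost surely in the limit. So $\sigma/\pi$ takes equal values at confusable inputs of $\operatorname{supp}\pi$. It is thus constant on each connected component of $\operatorname{supp}\pi$ under confusability.

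*Step 4: On each component, $\pi W$ is proportional to $Q$.* Let $f_\pi=\pi W/Q$ and $q=\min_yQ(y)$. For $0<\lambda<1$, define the channel
$$W_\pi(y|x)=W(y|x)\Big[1+\lambda q\Big(f_\pi(y)-\sum_{y'}W(y'|x)f_\pi(y')\Big)\Big].$$
It is continuous in $\pi$ and satisfies $|W_\pi-W|\le\lambda W$.

Put $Z_{\mathcal T^c}=Y_{\mathcal T^c}$, and for $i\in\mathcal T$ obtain $Z_i$ by sending $X_i$ through $W_{\pi_i}$ with fresh noise. Both $D(P_{\mathbf X\mathbf Z}\|\mu\circ W)$ and $I(X^s;Z_{\mathcal T}|X_{\mathcal T},Y_{\mathcal T^c})$ are at most $\lambda^2m$. Hence, by (3),
$$\begin{aligned}\sum_{i\in\mathcal T}\mathbb ED(\pi_iW_{\pi_i}\|Q)&\le\mathbb ED(P_{Z_{\mathcal T}|\mathcal G}\|Q)\\&\le D(P_{\mathbf Z}\|Q)+I(X^s;Z_{\mathcal T}|Y_{\mathcal T^c})\\&\le\Lambda+C\lambda^2m+I(X^s;X_{\mathcal T}|Y_{\mathcal T^c}).\end{aligned}$$
By (10), and then by (9) with data processing,
$$\begin{aligned}I(X^s;X_{\mathcal T}|Y_{\mathcal T^c})&\le I(X^s;Y_{\mathcal T}|Y_{\mathcal T^c})+C\gamma m\\&\le\mathbb ED(P_{Y_{\mathcal T}|\mathcal G}\|Q)+C\gamma m\\&\le\sum_{i\in\mathcal T}\mathbb ED(\pi_iW\|Q)+C\gamma m.\end{aligned}$$
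The law of $\pi$ does not depend on $\lambda$. Passing to the limit, we get, for every $\lambda$,
$$\mathbb E\big[D(\pi W_\pi\|Q)-D(\pi W\|Q)\big]\le C\lambda^2.$$
By convexity, the bracket is at least
$$\lambda q\sum_x\pi(x)\operatorname{Cov}_{W(\cdot|x)}(f_\pi,\log f_\pi).$$
Each covariance is nonnegative. Dividing by $\lambda$ and letting $\lambda\to0$ shows that they vanish almost surely. Thus $f_\pi$ is constant on the outputs of each $x\in\operatorname{supp}\pi$, and hence on the outputs of each component.

Different components have disjoint output sets. So $\pi$ conditioned on a component has an output law of the form $Q(\cdot|\mathcal S)$. By Step 3, $\sigma$ is a mixture of such conditioned laws. By Step 2, those with positive weight have factorizing supports. They are therefore tiles. ∎

## III. Problem Statements and Results

Let $(X_i,Y_i)$ be i.i.d. with law $P$, whose marginals are positive, and let $g$ have the same support as $P$. A *scheme* consists of a partition of $\mathcal X^n$, with key $k(\mathbf x)$, and a distribution $\kappa$ on the keys. We regard $-\log\kappa(k)$ as the length of key $k$. Put
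$$A(\mathbf x,\mathbf y)=\sum_{\mathbf x':\,k(\mathbf x')=k(\mathbf x)}\frac{g(\mathbf x',\mathbf y)}{g(\mathbf x,\mathbf y)},\qquad\psi(\mathbf x,\mathbf y)=\frac{A(\mathbf x,\mathbf y)}{\kappa(k(\mathbf x))}.$$
For each $\mathbf y$, the cost $\psi$ satisfies the Kraft-type constraint $\sum_{\mathbf x}\psi^{-1}\le1$ of [1]. If $g=\mathbf 1\{P>0\}$, then $A$ is the number of tasks performed. If moreover $A\equiv1$, then $\psi$ is Campbell's cost. Costs multiply under products of schemes, so the limit
$$\Psi_\rho(P,g)=\lim_{n\to\infty}\frac1{n\rho}\log\inf\mathbb E\big[\psi(\mathbf X,\mathbf Y)^\rho\big]$$
exists, the infimum being over all schemes.

Let $z_y=\sum_xP(x,y)^\alpha$, and define
$$Q(y)=z_y^{1+\rho}e^{-\rho H_\alpha(X|Y)},\qquad\tilde P(x,y)=Q(y)\frac{P(x,y)^\alpha}{z_y},\qquad W=\tilde P_{Y|X}.$$
Then $\tilde P_XW=Q$, and
$$P(x,y)=e^{\rho H_\alpha(X|Y)}\,\tilde P(x,y)^{1+\rho}Q(y)^{-\rho}.\tag{11}$$
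Tiles are taken with respect to $(W,Q,g)$. In particular, $\mathcal A$ factorizes when $P(x,y)^\alpha=a(x)b(y)g(x,y)$ on $\mathcal A\times\mathcal Y$.

**Theorem 2.** *For every $\rho>0$, we have $\Psi_\rho(P,g)\ge H_\alpha(X|Y)$. Moreover:*

*(a) If $\tilde P_X$ is a mixture of full tiles, then equality holds.*

*(b) If equality holds, then $\tilde P_X$ is a mixture of tiles.*

*(c) Suppose that $P$ is confusable, or that every tile is full. Then equality holds if and only if $\tilde P_X$ is a mixture of full tiles.*

*Proof:* Let $t_k$ be the probability of cell $k$ under the product law $\tilde P_X$, and let $\mu_k$ be that law conditioned on the cell. By (11),
$$\mathbb E[\psi^\rho]=e^{n\rho H_\alpha(X|Y)}\sum_kt_k\Big(\frac{t_k}{\kappa(k)}\Big)^\rho e^{\rho\Lambda(\mu_k)}.$$
Jensen's inequality gives
$$\frac1\rho\log\mathbb E[\psi^\rho]\ge nH_\alpha(X|Y)+D(t\|\kappa)+\sum_kt_k\Lambda(\mu_k),$$
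which proves the lower bound.

*Necessity.* If equality holds, there are schemes with $\sum_kt_k\Lambda(\mu_k)=o(n)$. Let $\mathcal K$ be the convex hull of the tiles, or of the full tiles if $P$ is confusable. By Theorem 1 and compactness, for every $\delta>0$ there is an $\epsilon>0$ such that, for large $n$, $\Lambda(\mu)\le\epsilon n$ puts $\bar\mu$ within $\delta$ of $\mathcal K$. By Markov's inequality, this applies to cells of total weight $1-o(1)$. Since $\sum_kt_k\bar\mu_k=\tilde P_X$ and $\mathcal K$ is convex and compact, $\tilde P_X\in\mathcal K$.

*Sufficiency.* Write $\tilde P_X=\sum_uP_U(u)\pi_u$ with finitely many full tiles. This defines a joint law of $(U,X)$. For each type of $\mathbf x$, choose the most probable joint type of $(\mathbf U,\mathbf x)$ under the product law $P_{U|X}$. Its probability is at least $1/\mathrm{poly}(n)$.

Each $\mathbf u$ of the corresponding type has $P_U$-probability at most the reciprocal of the size of its type class. Hence the fraction of that class that has the chosen joint type with $\mathbf x$ is at least
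$$\frac{\tilde P_X(\mathbf x)}{\mathrm{poly}(n)\,\pi_{\mathbf u}(\mathbf x)},\qquad\text{where }\pi_{\mathbf u}=\prod_i\pi_{u_i}.$$
This ratio depends only on the joint type. By random selection and a union bound, $\mathrm{poly}(n)\,\pi_{\mathbf u}(\mathbf x)/\tilde P_X(\mathbf x)$ words $\mathbf u$ cover the type class of $\mathbf x$.

Let the key consist of the type and a covering word. Let $\kappa$ be uniform over types, and then uniform over covering words. Within a cell, factorization and the fixed joint type make $g(\mathbf x',\mathbf y)$ proportional to $\pi_{\mathbf u}(\mathbf x')W(\mathbf y|\mathbf x')$. Since $\pi_{\mathbf u}W=Q$,
$$A(\mathbf x,\mathbf y)\le\frac{Q(\mathbf y)}{\pi_{\mathbf u}(\mathbf x)W(\mathbf y|\mathbf x)},\qquad\psi(\mathbf x,\mathbf y)\le\mathrm{poly}(n)\frac{Q(\mathbf y)}{\tilde P(\mathbf x,\mathbf y)}.$$
By (11), $\mathbb E[\psi^\rho]\le\mathrm{poly}(n)\,e^{n\rho H_\alpha(X|Y)}$. ∎

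### A. Tasks Partitioning Problem

Take $g=\mathbf 1\{P>0\}$. Let $R_{\rm task}(\rho)$ be the infimum of the rates $R$ for which partitions into at most $e^{nR}$ cells can achieve $\mathbb E[A^\rho]\to1$. Taking $\kappa$ uniform shows that
$$R_{\rm task}(\rho)\ge\Psi_\rho(P,g).\tag{12}$$
Thus the necessary conditions of Theorem 2 also apply to fixed-length keys.

For the ordered problem we use the following consequence of the main theorem of [7]. If $R>H_\alpha(X|Y)$, there are partitions of rate $R$, and orders on their cells depending on $\mathbf y$, such that the rank $G$ of the intended task satisfies $\mathbb E[G^\rho]\to1$.

**Corollary 1.** *If $P(x,y)=a(x)b(y)$ whenever $P(x,y)>0$, then $R_{\rm task}(\rho)=H_\alpha(X|Y)$. The converse holds if $P$ is confusable and the rows of the matrix $[P(x,y)^\alpha]$, indexed by $x$, are linearly independent.*

*Proof:* The direct part is the constant-composition argument of [9], [12]. Refine the partitions from [7] by type, which does not change the rate. Given $\mathbf y$ and the refined key, the $\ell$ compatible tasks are equiprobable and have distinct ranks. So the conditional mean of $G^\rho-1$ is at least
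$$\frac1\ell\sum_{j\le\ell}(j^\rho-1)\ge c(\ell^\rho-1).$$
Hence $\mathbb E[A^\rho]\to1$.

For the converse, the rows of $W$ are independent, so $\tilde P_X$ is the only solution of $\pi W=Q$. By (12) and Theorem 2(c), it is a full tile. Thus $\mathcal X$ factorizes. ∎

The *support graph* of $P$ is the bipartite graph that joins $x$ to $y$ when $P(x,y)>0$. The next result does not assume confusability.

**Corollary 2.** *Fix $\rho>0$ and a support graph in which every task has degree at least two. If the graph is acyclic, then $R_{\rm task}(\rho)=H_\alpha(X|Y)$ for every $P$ with this support. Otherwise, $R_{\rm task}(\rho)\ge\Psi_\rho(P,g)>H_\alpha(X|Y)$ for Lebesgue-almost every such $P$.*

*Proof:* Positive weights on a forest always factorize, so the first claim follows from Corollary 1.

By (11), the map $P\mapsto\tilde P$ is a diffeomorphism. We may therefore take the positive entries of $\tilde P$ as coordinates. The conditions below are homogeneous, so normalization can be ignored. Consider a tile with support $\mathcal A$, and let $\mathcal S$ be the set of neighbours of $\mathcal A$.

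If the graph on $\mathcal A\cup\mathcal S$ has a cycle, factorization equates the two alternating products of entries along it. This holds only on a null set.

Suppose next that this graph is a forest, and that some $x_0\notin\mathcal A$ has a neighbour $y_0\in\mathcal S$. Root the tree containing $y_0$ at $y_0$. Every task in it has a child. Working away from the root, we can therefore construct $v$ on $\mathcal S$, depending only on the rows in $\mathcal A$, with
$$v(y_0)=1,\qquad\sum_y\tilde P(x,y)v(y)=0\quad\text{for all }x\in\mathcal A.$$
The tile forces $\sum_{y\in\mathcal S}Q(y)v(y)=0$. This equation is affine in $\tilde P(x_0,y_0)$ with coefficient one, so it also holds only on a null set.

Outside these finitely many null sets, every tile is supported on acyclic components of the support graph. Since $\tilde P_X$ has full support, it is not a mixture of tiles. Theorem 2(b) completes the proof. ∎

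**Example.** Let $X$ be uniform on $\mathbb Z_k$, $k\ge3$. Let $Y=X+1$ with probability $\varepsilon\in(0,1)$, and $Y=X$ otherwise. Then $Q$ is uniform. Put $r=((1-\varepsilon)/\varepsilon)^\alpha$ and suppose that $r\ne1$. The whole alphabet does not factorize. If an arc of $l<k$ inputs were a component of a tile, testing against $v(j)=(-r)^j$ would give $\sum_{j=0}^l(-r)^j=0$, which is false. So there are no tiles. Hence, for every $\rho>0$, tasks partitioning matches guessing if and only if $\varepsilon=1/2$.

### B. Memoryless Guessing: Mismatch Case

Suppose that the guesser assumes a law $\hat P$ with the same support as $P$. After seeing the key and $\mathbf y$, she draws independent guesses from the escort of her assumed posterior. With $g=\hat P^\alpha$, each guess succeeds with probability $1/A$. For integer $\rho$, her factorial moment is therefore $\mathbb E[A^\rho]$ [4]. Without keys or side information, her penalty is Sundaresan's divergence [1], [23]. The related Shannon-capacity problem, mismatched stochastic decoding, has a multi-letter solution [17].

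For confusable sources, Theorem 2(c) decides when keys, charged at their length, can remove the penalty. The argument of Corollary 1 gives the following special case.

**Corollary 3.** *Let $P$ and $\hat P$ be strictly positive, and let the rows of $[P(x,y)^\alpha]$ be linearly independent. Then $\Psi_\rho(P,\hat P^\alpha)=H_\alpha(X|Y)$ if and only if $P(x,y)/\hat P(x,y)=a(x)b(y)$ for some $a$ and $b$.*

## IV. Connection with the Listsize Capacity

Consider a discrete memoryless channel $W_0$ without feedback. Given a code, let $L(\mathbf y)$ be the number of messages that can produce $\mathbf y$. The listsize capacity $C_\ell(\rho)$ is the supremum of the rates at which $\mathbb E[L^\rho]\to1$ is possible with uniform messages. It is at most the cutoff rate [12], which equals
$$R_{\rm cut}(\rho)=-\frac1\rho\log z,\qquad z=\min_\pi\sum_y\Big(\sum_x\pi(x)W_0(y|x)^\alpha\Big)^{1+\rho}.$$
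Call a minimizing $\pi$ *optimal*. The zero-error capacity of $W_0$ vanishes exactly when $W_0$ is confusable.

**Theorem 3.** *Let $\rho>0$, and suppose that the zero-error capacity of $W_0$ is zero. Then $C_\ell(\rho)=R_{\rm cut}(\rho)$ if and only if there are an optimal $\pi$ and positive functions $a,b$ such that*
$$W_0(y|x)=a(x)b(y)\quad\text{whenever }\pi(x)W_0(y|x)>0.$$

*Proof:* Sufficiency follows by restricting the inputs to $\operatorname{supp}\pi$, since a factorizing channel has $C_\ell=R_{\rm cut}$ [12, Prop. I.6].

For necessity, fix an optimal $\pi^*$ and put
$$\beta(y)=\sum_x\pi^*(x)W_0(y|x)^\alpha,\qquad Q=\beta^{1+\rho}/z,\qquad\eta(x)=\frac1z\sum_yW_0(y|x)^\alpha\beta(y)^\rho.$$
Gallager's optimality condition [24, Thm. 5.6.5] states that $\eta(x)\ge1$ for all $x$.

Take codes whose rates tend to $R_{\rm cut}(\rho)$ and for which $\mathbb E[L^\rho]\to1$. We make three reductions, none of which changes the limiting rate.

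1. Keep the messages whose conditional moment is below $2^\rho$. They form a fraction $1-o(1)$ of all messages and have distinct codewords. Every subcode now has $\mathbb E[L^\rho]\le2^\rho$.
2. Keep a largest constant-composition subcode. Pass to a subsequence along which its type tends to some $\pi_0$, and let $\mathcal X'=\operatorname{supp}\pi_0$.
3. Letters outside $\mathcal X'$ occupy $o(n)$ positions, so they form at most $e^{o(n)}$ patterns. Keep the words with the most frequent pattern and delete those positions. The deletion does not change the lists.

We are left with codes $\mathcal C\subseteq(\mathcal X')^n$ of size $M$, whose composition is constant and tends to $\pi_0$. For any distribution $Q'$ on $\mathcal Y$, two applications of Hölder's inequality give
$$\begin{aligned}2^\rho\ge\mathbb E[L^\rho]&\ge\frac1M\sum_{\mathbf y}\Big(\sum_{\mathbf x\in\mathcal C}W_0(\mathbf y|\mathbf x)^\alpha\Big)^{1+\rho}\\&\ge M^\rho\Big(\frac1M\sum_{\mathbf x\in\mathcal C}\sum_{\mathbf y}W_0(\mathbf y|\mathbf x)^\alpha Q'(\mathbf y)^{1-\alpha}\Big)^{1+\rho}.\end{aligned}$$
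In the limit,
$$\Theta(Q'):=\sum_x\pi_0(x)\log\sum_yW_0(y|x)^\alpha Q'(y)^{1-\alpha}\le\alpha\log z.$$
On the other hand, $\Theta(Q)=\alpha\log z+\sum_x\pi_0(x)\log\eta(x)$. Hence $\eta=1$ on $\mathcal X'$, and $Q$ maximizes $\Theta$. Since $t^{1-\alpha}$ has infinite slope at zero, $Q$ is positive on every output reachable from $\mathcal X'$.

It follows that $W=W_0^\alpha\beta^\rho/z$ is a confusable channel from $\mathcal X'$ to $\operatorname{supp}Q$, and that $W^{1+\rho}Q^{-\rho}=W_0/z$. Take $g=\mathbf 1\{W>0\}$, and let $\mu$ be uniform on $\mathcal C$. Then
$$e^{\rho\Lambda(\mu)}=M^{-\rho}z^{-n}\,\mathbb E[L^\rho]=e^{o(n)}.$$
By Theorem 1(a), a full tile $\pi$ exists. The equation $\pi W=Q$ gives $\sum_x\pi(x)W_0(y|x)^\alpha=\beta(y)$ on $\operatorname{supp}Q$, and both sides vanish elsewhere. So $\pi$ is optimal. Since $W$ factorizes on $\operatorname{supp}\pi$, so does $W_0$. ∎

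**Remark.** The proof uses confusability only to invoke Theorem 1(a). For any channel, equality yields a tile by Theorem 1(b). The cyclic channels of the Example have no tiles when $\varepsilon\ne1/2$, so they satisfy $C_\ell(\rho)<R_{\rm cut}(\rho)$ for all $k\ge3$ and $\rho>0$. For $k=3$ and $\rho=1$, the bound $C_\ell\le\log2$ that follows from [15] gives this only when $\varepsilon(1-\varepsilon)<1/16$.

## V. Summary and Concluding Remarks

When only the performer has side information, the equivalence of guessing and tasks partitioning depends on an algebraic condition. We identified this condition exactly for confusable sources with variable-length keys, and for confusable channels. Under the degree assumption of Corollary 2, a single cycle in the support almost always destroys the equivalence. The ordered problem of [1] then needs a strictly smaller key rate than the unordered one.

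Four matters are not settled here. (a) *Nonconfusable sources*: if some tiles are not full, our necessary and sufficient conditions may differ. (b) *Fixed-length keys*: with dependent rows, our scheme may use more keys than a fixed rate allows, so the mixture condition is only shown to be necessary. (c) *Size of the loss*: we prove that the loss is positive but do not evaluate it. (d) *Order zero*: the factor $1/\rho$ in (2) is essential to our method, and we make no claim about the original conjecture of [9] on the zero-undetected-error capacity.

## References

[1] M. A. Kumar, A. Sunny, A. Thakre, A. Kumar, and G. D. Manohar, "Are guessing, source coding, and tasks partitioning birds of a feather?" arXiv:2012.13707, 2020.

[2] L. L. Campbell, "A coding theorem and Rényi's entropy," *Inf. Control*, vol. 8, 1965.

[3] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

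[4] W. Huleihel, S. Salamatian, and M. Médard, "Guessing with limited memory," in *Proc. ISIT*, 2017.

[5] C. Bunte and A. Lapidoth, "Encoding tasks and Rényi entropy," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] A. Bracher, E. Hof, and A. Lapidoth, "Distributed storage for data security," in *Proc. ITW*, 2014.

[7] A. Bracher, A. Lapidoth, and C. Pfister, "Guessing with distributed encoders," *Entropy*, vol. 21, 2019.

[8] A. Bracher, A. Lapidoth, and C. Pfister, "Distributed task encoding," arXiv:1705.02247, 2017.

[9] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[10] M. S. Pinsker and A. Y. Sheverdyaev, "Transmission capacity with zero error and erasure," *Probl. Peredachi Inf.*, vol. 6, 1970.

[11] İ. E. Telatar, "Zero-error list capacities of discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

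[12] C. Bunte and A. Lapidoth, "On the listsize capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1311.0195.

[13] R. Ahlswede, N. Cai, and Z. Zhang, "Erasure, list, and detection zero-error capacities for low noise and a relation to identification," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[14] C. Bunte, A. Lapidoth, and A. Samorodnitsky, "The zero-undetected-error capacity approaches the Sperner capacity," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] C. Bunte, A. Lapidoth, and A. Samorodnitsky, "The zero-undetected-error capacity of the low-noise cyclic triangle channel," in *Proc. ISIT*, 2013.

[16] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[17] F. Molina and A. Guillén i Fàbregas, "Mismatch capacity under stochastic decoding," arXiv:2604.17964, 2026.

[18] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

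[19] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[20] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[21] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[22] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[23] R. Sundaresan, "Guessing under source uncertainty," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[24] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
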